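# The Optimal Key Dimension of a Hamming-Kernel Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-layer MeMo approximates a Hamming-kernel classifier with Gaussian codes, and known guarantees require a dimension proportional to the logarithm of the number of labels. We ask whether any other code does better. We allow every data-independent key map, however nonlinear and with unlimited precision, followed by a linear memory trained in any way. For $n$ labels and normalized margin $\gamma$, with $n$ at least polynomial in $1/\gamma$, we prove that the optimal key dimension is $\Theta(\gamma^{-2}\ln n)$ at every fixed success probability. When the margin and the failure probability tend to zero subpolynomially in $n$, it is
$$(2+o(1))\,\gamma^{-2}\ln n .$$
A Gaussian projection with additive storage attains this value. The same threshold governs the recall of $n$ random Gaussian vectors from noisy queries. The proof uses Gromov's localization theorem to reduce an arbitrary encoder with $p$ outputs to a $p$-dimensional problem.

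## 1 Introduction

An associative memory turns a query into a key vector and returns the label whose stored vector has the largest inner product with that key. Dense retrieval systems and the output layers of language models work in the same way. In all of them the key dimension determines the cost of storage and retrieval.

MeMo (Zanzotto et al., 2025) builds a language model from such memories. Straziota (2026) identified its single-layer form as a random sketch of a positional Hamming-kernel classifier. He showed that the ideal prediction is recovered once the dimension exceeds a bound proportional to $\ln(n/\delta)$ and to the inverse squared margin, where $\delta$ is the failure probability.

That condition is sufficient for one construction, and it raises three questions. Is the factor $\ln n$ caused by the Gaussian codes or by the task? Can nonlinear keys or a trained memory improve the leading constant? Can the factor be avoided by accepting frequent failures?

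The usual arguments do not decide these questions.

- If queries repeat stored contexts exactly, two dimensions suffice for any $n$: give each possible context its own point on a circle.
- If queries are noisy, each comparison between two labels still needs only $O(\gamma^{-2})$ dimensions at constant error.
- Counting bits does not apply, since a real coordinate can hold arbitrarily many of them. Section 4 shows that an inner product can exploit this.

We answer all three questions in Theorem 7. The factor $\ln n$ belongs to the task, and it remains when the required success probability is 1%. For small margins and reliable recovery, Gaussian projection is optimal including the constant: each real coordinate resolves $(1+o(1))\gamma^2/2$ nats of the label and no more. The lower bounds hold for random data and random queries.

The main technical result bounds the false-positive rate of any bilinear test of rank $p$ that detects weak correlation with constant probability (Theorem 5). We condition on a variable shared by the query and the stored item. This makes the correlated pair independent and the independent pair negatively correlated. A sampling argument then confines the stored vector to a convex set, and localization bounds how much the negative correlation can lower the acceptance probability.

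**Related work.** Cabannes et al. (2024) and Nichani et al. (2025) study outer-product memories with random embeddings. For Gaussian embeddings and exact queries, Barnfield et al. (2026) prove that an optimal $d\times d$ memory has its threshold at $d^2=2n\ln n$; see also Giorlandino et al. (2026). These works fix the embeddings, whereas we optimize over them.

The optimal dimension for preserving distances is known (Larsen and Nelson, 2017; Alon and Klartag, 2017; Jain, 2026), but those lower bounds require numerically accurate outputs. The logarithmic lower bound of Bangachev et al. (2026) for retrieval requires the embedding itself to keep a margin. We require only the correct maximizer.

The closest lower bounds without a precision assumption concern the sign-rank of Gap Hamming Distance and of halfspaces with margin (Hatami et al., 2023; Chornomaz et al., 2024; Frick et al., 2026). They use the Borsuk–Ulam theorem and apply to deterministic representations that work on every instance. With randomization and constant error, those two-label problems have dimension $O(\gamma^{-2})$ (Arriaga and Vempala, 2006; Kamath et al., 2020). For messages of finitely many bits, the corresponding testing problem is treated by Ahlswede and Csiszár (1986) and Hadar et al. (2019).

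Our proof borrows localization from Gromov (2003), dependent random choice from extremal combinatorics (Fox and Sudakov, 2011), and the shifting of correlations by a shared variable from communication complexity (see Hadar et al., 2019).

## 2 Preliminaries

**Notation and data model.** There are $n\ge2$ labels. Contexts use two tokens and lie in $\{\pm1\}^h$; a lower bound for these contexts also constrains every larger vocabulary. The positional Hamming kernel is $K_H(s,q)=\frac12+\frac{\langle s,q\rangle}{2h}$.

A dataset is a multiset of labeled contexts. Let $M_c$ be the number of contexts with label $c$, and let $\sigma_c$ be their sum. The ideal score of $c$ is the sum of their kernel values with the query,
$$S_c(q)=\frac{M_c}{2}+\frac{\langle q,\sigma_c\rangle}{2h}.$$
Let $c^*(q)$ be the ideal winner and $\Delta(q)$ the gap between the two largest scores. The *normalized margin* is
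$$\gamma(q)=\frac{2\sqrt h\,\Delta(q)}{\max_c\|\sigma_c\|}\ \ge\ \frac{2\Delta(q)}{\max_cM_c}.$$

The letter $C$ denotes an absolute constant that may change between occurrences, and $\Gamma$ is the standard Gaussian measure on $\mathbb R^h$. We write
$$\ell(x)=\sqrt{2\ln(1/x)},\qquad 0<x\le1,$$
and use $\ell(xx')\le\ell(x)+\ell(x')$ freely. All maps are Borel. Sets defined by an existential quantifier over vectors are then analytic, hence measurable.

**Query distributions.** We use two families $Q_m$, indexed by their mean and each equipped with a constant $\kappa$.

- *Gaussian:* $Q_m=\mathcal N(m,I_h)$ for $m\in\mathbb R^h$, with $\kappa=1$.
- *Binary:* $Q_m$ is the product distribution on $\{\pm1\}^h$ with mean $m\in[-b,b]^h$, where $b<1$, with $\kappa=1/(1-b^2)$.

**Lemma 1 (Change of mean).** *In either family, every event $H$ of positive probability satisfies*
$$|\ell(Q_m(H))-\ell(Q_{m'}(H))|\le\kappa\|m-m'\|.$$

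*Proof.* Both are exponential families whose log-partition function $\Lambda$ satisfies $\nabla^2\Lambda\preceq I$. The natural parameter $\vartheta$ is $m$ or $\operatorname{artanh}m$, so $r:=\|\vartheta-\vartheta'\|\le\kappa\|m-m'\|$. For $s>1$,
$$\ln\mathbb E_{Q_m}\Big(\frac{dQ_{m'}}{dQ_m}\Big)^s=\Lambda(\vartheta+s(\vartheta'-\vartheta))-s\Lambda(\vartheta')+(s-1)\Lambda(\vartheta)\le\frac{s(s-1)r^2}2 .$$
Put $L=\ell(Q_m(H))$ and $L'=\ell(Q_{m'}(H))$. Hölder's inequality gives $L'^2\ge(1-1/s)L^2-(s-1)r^2$. If $L>r>0$, the choice $s=L/r$ yields $L'\ge L-r$, and otherwise this inequality is immediate. Exchange $m$ and $m'$ to finish. ∎

**Gaussian concentration and localization.** For a convex body $P$, let $\Gamma_P$ be $\Gamma$ conditioned on $P$. We use three known results. The first two follow from the Gaussian isoperimetric inequality and the Bakry–Émery criterion (Ledoux, 2001). The third is due to Gromov (2003), in the form of Akopyan and Karasev (2020, Theorem 2.1).

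**(G1)** If $\Gamma(W)\ge\omega>0$ and $0<\zeta<1$, the points at distance less than $\ell(\omega)+\ell(\zeta)$ from $W$ have measure at least $1-\zeta$.

**(G2)** Under $\Gamma_P$, every $a$-Lipschitz real function $g$ satisfies $\mathbb E e^{g-\mathbb Eg}\le e^{a^2/2}$ and $\operatorname{Var}g\le a^2$.

**(G3)** Let $B\subset\mathbb R^h$ be a centered ball. Let $F$ map the convex bodies in $B$ with nonempty interior to $\mathbb R^p$, continuously in the Hausdorff metric. Then $B$ has a finite partition into such bodies, up to boundaries, such that $F$ takes the same value on all parts and each part lies within distance $1$ of an affine subspace of dimension at most $p$.

For $p\ge h$, the trivial partition satisfies (G3).

**Threshold sets.** Given a map $\phi$ from queries to $\mathbb R^p$ and a real function $\tau$ on queries, define
$$H_v=\{q:\langle\phi(q),v\rangle>\tau(q)\},\qquad v\in\mathbb R^p .$$
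These sets have VC dimension at most $p$ (Wenocur and Dudley, 1981), so they have at most $(eT/p)^p$ traces on $T\ge p$ points.

We also use the VC inequality (Devroye and Lugosi, 2001, Chapter 3). If a class of events has at most $\Pi$ traces on any $T$ points, then the empirical frequencies $\mathbb P_T$ of $T$ independent samples satisfy
$$\mathbb E\sup_A|\mathbb P_T(A)-\mathbb P(A)|\le2\sqrt{2\ln(2\Pi)/T}.\tag{1}$$

## 3 Problem Formulation

A *memory of key dimension $p$* has two components.

1. A possibly random *key map* $\phi$ from queries to $\mathbb R^p$, chosen independently of the data.
2. A *training rule* that computes class vectors $v_1,\dots,v_n\in\mathbb R^p$ from $\phi$ and the entire dataset.

The memory returns $c$ on query $q$ if $\langle\phi(q),v_c\rangle$ is strictly larger than all other scores. Neither component has any constraint on norms, continuity, precision or running time.

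Single-layer MeMo is an example. Its key concatenates $h$ projected token codes, and $v_c$ is its memory matrix applied to the output code of $c$. The definition also covers a trained memory matrix, trained output codes, and any frozen network followed by a trained linear head. Biases and Euclidean nearest-neighbor decoding cost one extra coordinate.

**Problem (Optimal key dimension).** Determine the least $p=p^*(n,\gamma,\delta)$ with the following property. For every $h$ there is a memory of key dimension $p$ that, for each dataset and each query with $\gamma(q)\ge\gamma$, returns $c^*(q)$ with probability at least $1-\delta$.

We also consider the *noisy-copy task* with correlation $\rho$. Each label has one independent random stored vector, either standard Gaussian or uniform in $\{\pm1\}^h$. A uniformly random label $i$ is chosen, and the query is a noisy copy of its vector $s_i$. In the Gaussian case it is $\rho s_i+\sqrt{1-\rho^2}\,g$ with $g\sim\Gamma$. In the binary case each coordinate is flipped independently with probability $(1-\rho)/2$. The *recall* of a memory is the probability that it returns $i$.

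## 4 Linear and Nonlinear Keys

**Gaussian projection.** The upper bound is the standard random-projection estimate. We include it to fix the constant.

**Lemma 2.** *For $\gamma,\delta\in(0,1)$,*
$$p^*(n,\gamma,\delta)\le3+\gamma^{-2}\big(\sqrt{2\ln n}+3\ell(\delta/3)\big)^2 .$$

*Proof.* Let $G$ be a $k\times h$ standard Gaussian matrix, and take $\phi(q)=(Gq/\|Gq\|^2,\,1)$. Store a context $s$ with label $c$ by adding $(Gs,1)$ to $v_c$. Splitting $\sigma_c$ into components parallel and orthogonal to $q$ gives
$$\langle\phi(q),v_c\rangle=2S_c(q)+\xi_c\,\frac{\max_{c'}\|\sigma_{c'}\|}{\|Gq\|},$$
where, given $Gq$, each $\xi_c$ is a centered Gaussian of variance at most $1$. The prediction is therefore correct if $\max_c\xi_c-\xi_{c^*}<\gamma\|Gq\|/\sqrt h$.

Put $u=\ell(\delta/3)$. Each of the inequalities
$$\max_c\xi_c\le\sqrt{2\ln n}+u,\qquad-\xi_{c^*}\le u,\qquad\|Gq\|/\sqrt h\ge\sqrt{k-1}-u$$
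fails with probability at most $\delta/3$. So $\gamma\sqrt{k-1}\ge\sqrt{2\ln n}+3u$ suffices, and $p=k+1$. ∎

**Packing tokens into real numbers.** The next construction shows that a lower bound must depend on the success probability. It adapts the integer-packing reductions of Williams (2018) and Chen (2018).

**Lemma 3.** *Fix $\rho,\zeta\in(0,1)$. For large $n$ and $h\ge C\rho^{-2}\ln n$, a memory of key dimension $O_{\rho,\zeta}((\ln\ln n)^2)$ has recall at least $n^{-\zeta}$ on the binary noisy-copy task.*

*Proof.* Set $r=\lfloor\zeta\ln n/(3\ln\ln n)\rfloor$, $k=\lceil8\rho^{-2}\ln(2n)/r\rceil$ and $B=2kr+1$. Keep $kr$ positions, arranged in $k$ groups of $r$, and define
$$T(q,s)=\sum_{j=1}^k\Big(\sum_{t=0}^{r-1}q_{j,t}B^t\Big)\Big(\sum_{t=0}^{r-1}s_{j,t}B^{r-1-t}\Big).$$
The coefficient of each power of $B$ lies in $[-kr,kr]$. Hence $T$ takes at most $B^{2r}$ values and determines its coefficients. The coefficient of $B^{r-1}$ is the inner product on the retained positions.

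By Hoeffding's inequality, this inner product is at least $\rho kr/2$ with probability at least $1/2$ for the correct label. For each other label, conditionally on $(q,s_i)$, that probability is at most $1/(2n)$. So some value $T_0$ encodes an inner product of at least $\rho kr/2$ and satisfies $\mathbb P(T(q,s_i)=T_0)\ge B^{-2r}/2$.

Use the score $-(T(q,s_c)-T_0)^2$, which is an inner product in dimension $(k+1)^2$. With probability at least $B^{-2r}/4\ge n^{-\zeta}$, only the correct label has score zero. ∎

## 5 Analysis

We prove the lower bound on a family of random instances. Fix one of the families $Q_m$, a number $\theta\in(0,1)$, and a $\lambda$-Lipschitz map $f$ from $\mathbb R^h$ to the admissible means. Put
$$r=\sqrt{\theta(1-\theta)},\qquad a=\kappa\lambda\sqrt\theta,$$
and assume $0<a\le1/2$. A *prototype* $y\in\mathbb R^h$ generates queries from the distribution
$$\mu_y=\mathbb E_{g\sim\Gamma}\,Q_{f(ry+\sqrt{1-r^2}g)}.$$
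Let $\mu=\mathbb E_{y\sim\Gamma}\,\mu_y$ be the marginal distribution of a query.

The training rule sees independent prototypes $y_1,\dots,y_n\sim\Gamma$. The query is drawn from $\mu_{y_i}$ for a uniformly random $i$, and recall is again the probability of returning $i$. In our applications $a$ is essentially the margin.

The argument has four steps.

1. Section 5.1 bounds how far a weak random change of the query distribution can shrink the members of a convex family of threshold sets.
2. Section 5.2 deduces a lower bound on the false-positive rate of a single label.
3. Section 5.3 extends this bound to jointly trained class vectors.
4. Section 5.4 chooses the parameters and proves the main theorem.

### 5.1 Localization

In this subsection and the next, $\phi$ and $\tau$ are fixed and arbitrary. Let $m$ map $\mathbb R^h$ to the admissible means, with $\kappa\|m(w)-m(w')\|\le a\|w-w'\|$. Write $\nu_w=Q_{m(w)}$ and $\nu=\mathbb E_{w\sim\Gamma}\,\nu_w$.

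**Theorem 4 (Convex families of tests).** *Let $\beta,\varepsilon,\omega\in(0,1]$. Let $V\subseteq\mathbb R^p$ be convex, with $\nu(H_v)\ge\beta$ for every $v\in V$. Suppose that*
$$W=\{w:\nu_w(H_v)\le\varepsilon\text{ for some }v\in V\}$$
*has $\Gamma(W)\ge\omega$. Then*
$$\ell(\varepsilon)\le a\sqrt p\,(1+Ca)+a\,\ell(\omega)+C\,\ell\big(\beta/(2p)\big).$$

*Proof.* Set $\zeta=\beta/(8(p+2))$. Let $W'$ consist of the points at distance less than $\ell(\omega)+\ell(\zeta)$ from $W$. By (G1), $\Gamma(W')\ge1-\zeta$. Choose a centered ball $B$ with $\Gamma(B)\ge1-\zeta$.

*A continuous choice of test.* For a convex body $P\subseteq B$ with nonempty interior, let
$$\nu_P=\mathbb E_{w\sim\Gamma_P}\,\nu_w,\qquad g(P)=\inf_{v\in V}\nu_P(H_v).$$
The map $P\mapsto\Gamma_P$ is continuous from the Hausdorff metric to total variation. Thus $\nu_P(H_v)$ is continuous in $P$, uniformly in $v$, and $g$ is continuous. The sets
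$$O_v=\{P:\nu_P(H_v)<g(P)+\zeta\},\qquad v\in V,$$
therefore form an open cover of a metric space. Take a locally finite partition of unity $(\chi_v)$ subordinate to this cover, and put $F(P)=\sum_v\chi_v(P)\,v\in V$.

By Carathéodory's theorem, $F(P)$ is a convex combination of at most $p+1$ vectors $v$ with $P\in O_v$. A query that passes the test of a convex combination passes at least one of the individual tests. Hence
$$\nu_P(H_{F(P)})\le(p+1)(g(P)+\zeta).\tag{2}$$

*Selecting a thin part.* Apply (G3) to $F$, and let $v_0\in V$ be its common value on the parts. Call a part $P$ *typical* if $\Gamma_P(W')>1-1/(p+2)$. The other parts have total measure at most $(p+2)\zeta$.

If every typical part had $g(P)\le\zeta$, averaging (2) over the partition would give
$$\nu(H_{v_0})\le\zeta+(p+2)\zeta+2(p+1)\zeta<\beta,$$
which contradicts $v_0\in V$. Fix a typical part $P$ with $g(P)>\zeta$. For the rest of the proof, $w\sim\Gamma_P$.

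*Comparing the part with its mean.* By (G2), $w$ has variance at most $1$ in every direction. Since $P$ lies within distance $1$ of an affine subspace of dimension at most $p$, we have $\mathbb E\|w-\mathbb Ew\|^2\le p+1$. With $\bar m=\mathbb E\,m(w)$, it follows that
$$\kappa^2\,\mathbb E\|m(w)-\bar m\|^2\le\kappa^2\,\mathbb E\|m(w)-m(\mathbb Ew)\|^2\le a^2(p+1).\tag{3}$$

In the Gaussian family let $u=m(w)-\bar m$. In the binary family let $u_j=(m_j(w)-\bar m_j)/\sqrt{1-\bar m_j^2}$. In both cases $u$ is a centered, $a$-Lipschitz function of $w$, and $\mathbb E\|u\|^2\le a^2(p+1)$.

Let $(w',u')$ be an independent copy of $(w,u)$. The integral of $\frac{d\nu_w}{dQ_{\bar m}}\frac{d\nu_{w'}}{dQ_{\bar m}}$ against $Q_{\bar m}$ equals $e^{\langle u,u'\rangle}$ in the Gaussian case. In the binary case it equals $\prod_j(1+u_ju_j')$, whose factors are positive, so it is at most $e^{\langle u,u'\rangle}$. Put $X=\|u\|-\mathbb E\|u\|$. By (G2),
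$$\mathbb E_{Q_{\bar m}}\Big(\frac{d\nu_P}{dQ_{\bar m}}\Big)^2\le\mathbb Ee^{\langle u,u'\rangle}\le\mathbb Ee^{a^2\|u\|^2/2}\le e^{a^4(p+1)}\,\mathbb Ee^{a^2X^2}.$$
For an independent standard normal $\xi$, another use of (G2) gives
$$\mathbb Ee^{a^2X^2}=\mathbb Ee^{\sqrt2a\xi X}\le\mathbb Ee^{a^4\xi^2}\le2.$$
By Cauchy–Schwarz, every $v\in V$ therefore satisfies
$$\zeta^2<\nu_P(H_v)^2\le2e^{a^4(p+1)}Q_{\bar m}(H_v).\tag{4}$$

*Returning to $W$.* By (3) and Markov's inequality, $\kappa\|m(w)-\bar m\|\le a\sqrt{p+2}$ with probability at least $1/(p+2)$. Since $P$ is typical, some such $w$ lies in $W'$. So there is $w_0\in W$ with
$$\kappa\|m(w_0)-\bar m\|\le a\big(\sqrt{p+2}+\ell(\omega)+\ell(\zeta)\big).$$
Choose $v\in V$ with $\nu_{w_0}(H_v)\le\varepsilon$. Lemma 1 and (4) give
$$\ell(\varepsilon)\le\ell(\zeta^2/2)+a^2\sqrt{2(p+1)}+a\big(\sqrt{p+2}+\ell(\omega)+\ell(\zeta)\big),$$
which implies the claim. ∎

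### 5.2 False Positives of a Single Label

A useful class vector accepts many queries generated by its own prototype and few unrelated queries. The next theorem limits how well both can be done.

**Theorem 5 (False positives).** *Let $\alpha,\varepsilon\in(0,1]$ and $0<\eta\le\alpha/(2p)$. Suppose that*
$$Y=\{y:\ \mu_y(H_v)\ge\alpha\text{ and }\mu(H_v)\le\varepsilon\text{ for some }v\in\mathbb R^p\}$$
*has $\Gamma(Y)\ge\eta$. Then*
$$\ell(\varepsilon)\le a\sqrt p\,\Big(1+Ca+2\sqrt{\ln(1/\alpha)}\Big)+C\,\ell(\eta).$$

*Proof.* Put $\varepsilon'=2\varepsilon/\eta$. If $\varepsilon'\ge1$ the claim is immediate, so assume $\varepsilon'<1$.

*Conditioning on a shared variable.* Let $z,w,w'$ be independent with law $\Gamma$, and define
$$y=\sqrt\theta\,z+\sqrt{1-\theta}\,w,\qquad t(z,w)=\sqrt{1-\theta}\,z-\sqrt\theta\,w .$$
The standard Gaussian vector $t(z,w)$ is independent of $y$, whereas $t(z,w')$ has correlation $r$ with $y$. Set
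$$\nu_{z,w}=Q_{f(t(z,w))},\qquad\nu_z=\mathbb E_{w'}\,\nu_{z,w'}.$$
Then
$$\mathbb E[\nu_{z,w}\mid y]=\mu,\qquad\mathbb E[\nu_z\mid y]=\mu_y.\tag{5}$$

Fix $y\in Y$ and a witness $v$. By (5), conditionally on $y$, the event $\nu_z(H_v)\ge\alpha-\eta$ has probability at least $\eta$. The event $\nu_{z,w}(H_v)>\varepsilon'$ has probability at most $\eta/2$.

Integrating over $Y$ and using Fubini's theorem, we can fix $z$ with the following property. For a set of $w$ of measure at least $\eta^2/2$, some $v$ satisfies
$$\nu_z(H_v)\ge\alpha-\eta,\qquad\nu_{z,w}(H_v)\le\varepsilon'.\tag{6}$$
The map $m(w)=f(t(z,w))$ satisfies the assumption of Section 5.1, with $\nu=\nu_z$. It remains to produce a convex family of tests.

*Sampling a convex family.* Let $S$ be a list of $2p$ independent samples from $\nu_z$. Define
$$V_S=\{v:S\subseteq H_v\},\qquad W_S=\{w:\nu_{z,w}(H_v)\le\varepsilon'\text{ for some }v\in V_S\}.$$
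The set $V_S$ is convex. A vector satisfying (6) belongs to it with probability at least
$$(\alpha-\eta)^{2p}\ge\alpha^{2p}\big(1-\tfrac1{2p}\big)^{2p}\ge\alpha^{2p}/4.$$
Consequently
$$\mathbb E_S\,\Gamma(W_S)\ge2\omega,\qquad\text{where }\omega=\eta^2\alpha^{2p}/16.\tag{7}$$

Put $\beta=\alpha^2\eta^2/3200$. Call $S$ *bad* if some $v\in V_S$ has $\nu_z(H_v)<\beta$. We bound the probability of this event by double sampling, as in Haussler and Welzl (1987).

Extend $S$ to $T=\lceil2p/\beta\rceil\le3p/\beta$ independent samples. If $S$ is bad with witness $v$, then with probability at least $1/2$ the set $H_v$ contains at most $2p+2\beta T\le3\beta T$ of them. Now fix the $T$ samples and order them uniformly at random. There are at most $(3e/\beta)^p$ traces. A trace of size at most $3\beta T$ contains the first $2p$ samples with probability at most $(3\beta)^{2p}$. Hence
$$\mathbb P(S\text{ is bad})\le2(3e/\beta)^p(3\beta)^{2p}\le(200\beta)^p\le\omega .$$

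Together with (7), this yields a list $S$ that is not bad and has $\Gamma(W_S)\ge\omega$. Apply Theorem 4 to $V_S$, with $\varepsilon'$ in place of $\varepsilon$. The claim follows from
$$\ell(\varepsilon)\le\ell(\varepsilon')+C\ell(\eta),\qquad\ell(\omega)\le2\sqrt{p\ln(1/\alpha)}+C\ell(\eta),\qquad\ell\big(\beta/(2p)\big)\le C\ell(\eta).\qquad∎$$

### 5.3 Trained Memories

In a memory, the threshold that a label must exceed is set by its competitors. Their vectors may depend on all prototypes, so Theorem 5 does not apply directly. We keep a subset of the competitors and obtain a bound that is uniform over all their possible values.

**Theorem 6 (Recall bound).** *If a memory of key dimension $p$ has recall at least $\alpha>0$ on the random instance, then*
$$\sqrt{2\ln n}\le a\sqrt p\,\Big(1+Ca+2\sqrt{\ln(1/\alpha)}\Big)+C\sqrt{\ln(2p/\alpha)}.\tag{8}$$
*The constant $C$ does not depend on $h$.*

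*Proof.* Fix the internal randomness of the memory so that the recall is still at least $\alpha$. Put $\eta=\alpha/(20p)$. We may assume $n\ge\eta^{-C_1}$ for a large absolute constant $C_1$, since otherwise the last term of (8) suffices. Set
$$k=\lfloor c_0\eta^4n/\ln n\rfloor,\qquad N=n^6,$$
where $c_0$ is a small absolute constant. Then $1\le k\le n/10$.

For a list $R=(r_1,\dots,r_k)$ of vectors in $\mathbb R^p$, let $\tau_R(q)=\max_j\langle\phi(q),r_j\rangle$. Write $H_{R,v}$ for the corresponding threshold sets.

A *record* consists of a prototype $y\sim\Gamma$, together with $N$ positive samples from $\mu_y$ and $N$ negative samples from $\mu$, all conditionally independent. We say that $R$ *accepts* the record if, for some $v$, the set $H_{R,v}$ contains

- at least a fraction $\alpha-5\eta$ of the positive samples, and
- at most a fraction $1/(\eta k)$ of the negative samples.

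Extend $y_1,\dots,y_n$ to $n$ independent records. The training rule does not see the samples.

*Some data-dependent list accepts many records.* Choose a uniformly random label $i$ and a uniformly random set $J$ of $k$ other labels. Take $R=(v_j)_{j\in J}$ and $v=v_i$.

Every query on which the memory returns $i$ lies in $H_{R,v}$. So the positive fraction in record $i$ has mean at least $\alpha$, and it is at least $\alpha-5\eta$ with probability at least $5\eta$.

For any query, at most one member of $J\cup\{i\}$ has the strictly largest score, and $i$ is uniform in this set. So the negative fraction has mean at most $1/(k+1)$, and it exceeds $1/(\eta k)$ with probability at most $\eta$.

Record $i$ is thus accepted with probability at least $4\eta$. Given $J$, the label $i$ is uniform among at least $0.9n$ labels. Therefore
$$\mathbb E\sup_R\big(\text{fraction of the }n\text{ records accepted by }R\big)\ge3.6\,\eta.\tag{9}$$

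*Counting acceptance patterns.* Fix $n$ records, which contain $L=2nN$ samples. Acceptance is determined by the feasibility, in $v$, of systems of inequalities of the forms $\langle\phi(q),v\rangle>\tau_R(q)$ and $\langle\phi(q),v\rangle\le\tau_R(q)$.

By Motzkin's transposition theorem, infeasibility is certified by a nonnegative combination of the inequalities in which $v$ cancels. Decomposing that combination into extreme rays shows that one of minimal support suffices. Acceptance thus depends only on the signs of the numbers
$$\sum_qt_q\,\tau_R(q),$$
where $(t_q)$ ranges over the minimal linear dependencies among the vectors $\phi(q)$. Each such dependency involves at most $p+1$ samples and is determined up to scale by its support.

The signs of at most $Lk^2$ linear forms in $R$ determine a maximizing index in every $\tau_R(q)$. Given these indices, each displayed sum is one of at most $(Lk+1)^{p+1}$ fixed linear forms in $R$. So the acceptance pattern is determined by the signs of $F\le n^{Cp}$ linear forms on $\mathbb R^{pk}$.

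These forms have at most $(2F+1)^{pk}$ sign vectors. The number $\Pi$ of acceptance patterns therefore satisfies
$$\ln\Pi\le Cp^2k\ln n\le Cc_0\eta^2n .$$
For small $c_0$, the right side of (1) with $T=n$ is at most $\eta$. By (9), some *deterministic* list $R$ accepts a random record with probability at least $2\eta$.

*Removing the samples.* Fix this $R$. Apply (1) with $T=N$ to the sets $H_{R,v}$, and then apply Markov's inequality. Except with probability $C\sqrt{p\ln n}/n^2\le\eta$, both empirical fractions of a record are within $1/n$ of their expectations given $y$, simultaneously for all $v$.

Hence, for a set of prototypes $y$ of measure at least $\eta$, some $v$ satisfies
$$\mu_y(H_{R,v})\ge\alpha':=\alpha-6\eta,\qquad\mu(H_{R,v})\le\varepsilon:=\frac2{\eta k}.$$
Since $\eta\le\alpha'/(2p)$, Theorem 5 applies with $\tau=\tau_R$. We have $p\ln(1/\alpha')\le p\ln(1/\alpha)+1$. Also $\varepsilon\le C\ln n/(\eta^5n)$, which gives
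$$\sqrt{2\ln n}\le\sqrt{2\ln(n/\ln n)}+2\le\ell(\varepsilon)+C\ell(\eta).$$
Substituting these two estimates proves (8). ∎

### 5.4 The Optimal Key Dimension

**Theorem 7 (Optimal key dimension).** *There are absolute constants $\gamma_0,C>0$ such that, for $n\ge2$, $0<\gamma\le\gamma_0$ and $0<\delta<1$, the number $p=p^*(n,\gamma,\delta)$ satisfies*
$$\sqrt{2\ln n}\le\gamma\sqrt p\,\Big(1+C\sqrt\gamma+C\sqrt{\ln\tfrac1{1-\delta}}\Big)+C\sqrt{\ln\tfrac{2p}{1-\delta}}.\tag{10}$$
*In particular:*

1. *For every fixed $\delta\in(0,1)$ and all $n\ge(\gamma(1-\delta))^{-C}$,*
$$p^*(n,\gamma,\delta)=\Theta_\delta(\gamma^{-2}\ln n).$$
2. *If $\gamma\to0$, $\delta\to0$ and $\ln\frac1{\gamma\delta}=o(\ln n)$, then*
$$p^*(n,\gamma,\delta)=(2+o(1))\,\gamma^{-2}\ln n .$$

*Proof.* Put $\rho=\gamma(1+4\sqrt\gamma)$. Use the binary family with $b=\rho^{1/4}$ and $\theta=\rho$. Let $f(t)$ be $\sqrt\rho\,t$ with each coordinate clipped to $[-b,b]$. Then
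$$a=\frac{\rho}{1-\sqrt\rho}\le\gamma(1+C\sqrt\gamma).$$
Let $y\sim\Gamma$ and $q\sim\mu_y$, and let $\xi$ be a standard normal variable. Gaussian integration by parts and Chebyshev's inequality give
$$\gamma':=\mathbb E[q_1y_1]=\rho\sqrt{1-\rho}\;\mathbb P(|\xi|\le\rho^{-1/4})\ge\rho(1-2\sqrt\rho)>\gamma,$$
provided $\gamma_0$ is small.

We now turn the prototypes into a dataset. Let $\sigma_c=2\lfloor hy_c\rfloor$, rounded coordinatewise. Let $M$ be a positive even integer that bounds all entries of all $\sigma_c$ in absolute value. Each $\sigma_c$ is a sum of $M$ vectors in $\{\pm1\}^h$, and we store those vectors with label $c$.

Keep $n$ and $\gamma$ fixed and let $h\to\infty$. By the law of large numbers, for $q\sim\mu_{y_i}$,
$$\frac{\langle q,\sigma_c\rangle}{2h^2}\to\gamma'\,\mathbf 1\{c=i\},\qquad\frac{\|\sigma_c\|}{2h^{3/2}}\to1$$
in probability. So with probability $1-o(1)$ the ideal winner is $i$ and $\gamma(q)\ge\gamma$. A memory attaining $p^*$ therefore has recall at least $1-\delta-o(1)$. Theorem 6 is uniform in $h$, and (10) follows in the limit.

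The upper bounds in both parts come from Lemma 2. For the lower bounds we may assume $p\le2\gamma^{-2}\ln n$. In part 1, the last term of (10) is then at most $\frac12\sqrt{2\ln n}$, once the exponent in the condition on $n$ is large enough. This gives
$$p\ge\frac{\ln n}{C\gamma^2\ln\frac{e}{1-\delta}}.$$
In part 2, the last term of (10) is $o(\sqrt{\ln n})$ and the factor in parentheses tends to $1$. ∎

**Random stored vectors.** The same bound applies when each label has a single random stored vector.

**Corollary 8 (Noisy copies).** *Suppose that a memory of key dimension $p$ has recall at least $\alpha>0$ on the Gaussian noisy-copy task with $0<\rho\le1/4$. Then, for every $h$,*
$$\sqrt{2\ln n}\le\rho\sqrt p\,\Big(1+C\rho+C\sqrt{\ln(1/\alpha)}\Big)+C\sqrt{\ln(2p/\alpha)}.$$
*On the binary task with $0<\rho\le1/7$, the same inequality holds with $\pi\rho/2$ in place of $\rho$. On either task, if*
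$$h\ge p\ge1+\rho^{-2}\big(\sqrt{2\ln n}+3\ell(\delta/3)\big)^2,$$
*then keeping the first $p$ coordinates achieves recall at least $1-\delta$.*

*Proof.* Use the Gaussian family with $\theta=\rho$ and $f(t)=\lambda t$, where $\lambda^2=\rho/(1-2\rho)$. The rescaled query $q/\sqrt{1+\lambda^2}$ is standard Gaussian and has correlation $\rho$ with its prototype. Moreover $a=\rho/\sqrt{1-2\rho}\le1/2$, so Theorem 6 gives the first claim.

Taking coordinatewise signs turns the Gaussian task with correlation $\sin(\pi\rho/2)\le\pi\rho/2$ into the binary task with correlation $\rho$. A memory for the binary task is thus also a memory for that Gaussian task. This proves the second claim.

For the last claim, the Gaussian case follows from the three tail bounds in the proof of Lemma 2. In the binary case, put $u=\ell(\delta/3)$. By Hoeffding's inequality, with probability at least $1-2\delta/3$, the correct score is at least $\rho p-u\sqrt p$ and every other score is at most $\sqrt p(\sqrt{2\ln n}+u)$. ∎

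In the regime of Theorem 7(2), with $\rho$ in place of $\gamma$ and $h$ large, the optimal key dimension for Gaussian noisy copies is therefore $(2+o(1))\rho^{-2}\ln n$. For binary noisy copies the leading constant lies between $8/\pi^2$ and $2$.

**Remark 9 (Scope).** For single-layer MeMo, Theorem 7 bounds the total length of the context key. No choice of data-independent input codes, memory matrix or output codes removes the factor $\gamma^{-2}\ln n$. The key map must be fixed before the data, since a key map that computes the ideal prediction itself needs only two dimensions.

Lemma 3 shows that the dependence on the success probability cannot be removed altogether. We do not determine the exact constant at a fixed success probability, nor the smallest possible size of a memory matrix shared among the labels.
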